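# Resilient Distributed $H_\infty$ Estimation without Trusted States: How Many States Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed $H_\infty$ estimation of an $n$-dimensional time-varying plant when an adversary can inject signals into every state of every observer node, including the states intended for defence. Each state receives its own bias, which obeys a known model of order $q$ up to a finite-energy remainder. In addition, up to $s$ states per node receive arbitrary signals. Sensors, links and coefficients are not tampered with.

From any exponentially stable linear observer network with bounded gains, we construct a network with $(q+1)(n+2s)$ states per node which rejects these attacks. It uses the same messages, and its $H_\infty$ level is arbitrarily close to the original one. Its total dimension is minimal among all Lipschitz, possibly nonlinear and time-varying, networks whose nodes read their estimates from their own states and which can be initialized to have zero noise-free error. For $s>0$, this initialization is assumed to be Lipschitz in the data.

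Finally, for constant biases and $s=0$, no time-invariant network rejects attacks of unlimited size. One with $2n+6$ states per node rejects all attacks within a known bound, provided the original network is time-invariant and the plant trajectory is bounded.

## 1. Introduction

In a misappropriation attack, an adversary enters the nodes of an observer network and adds biasing signals [4] to their state equations. Ugrinovskii [1] and Deghat et al. [3] showed that a second layer of filters can estimate such signals and cancel them. In contrast to Byzantine-resilient estimation [5], every node may be attacked at once.

In [1], [3] the second layer is trusted, although it runs on the node which the adversary has entered. The journal version [2] of [1] singles out this weakness as a problem of general importance, and lets the attack reach the detector. However, the same signal then enters the observer and the detector through known matrices, and the detector holds a full model of that signal. The attack is thus confined to a known proper subspace of the node's state space. Removing this restriction looks circular. An internal model [6] of the biases in $d$ states takes $qd$ further states, and these have biases of their own.

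This paper resolves the circularity and determines its cost. We allow an independent bias in every state, together with arbitrary signals in $s$ unknown states of each node. The main result, Theorem 1, identifies

$$(q+1)(n+2s)$$

as the required number of states per node.

- **Sufficiency.** This number suffices whenever the attack-free problem has an exponentially stable linear solution with bounded gains. No further Riccati equation or matrix inequality has to be feasible.
- **Necessity.** No Lipschitz network which admits error-free initial states can use fewer states in total. For $s=0$ nothing more is assumed. For $s>0$ those initial states must depend on the data in a Lipschitz way. For neutrally stable plant and bias models, we also give versions which concern only asymptotic errors.

The attack signals of [1] correspond to $q=1$, $s=0$. When all $n$ components of the estimate can be biased, the design of [1] has at least $3n$ states per node, of which at least $2n$ are trusted. The present design has $2n$ states and trusts none. It does use a clock. Theorem 2 shows that, for attacks of known size, the clock can be built from attacked states as well.

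Several ingredients come from elsewhere. Modulation is the classical remedy for amplifier offsets [7]. Redundant state encodings are standard in fault tolerance [8]. The redundancy $2s$ and decoding by comparison of subsets are familiar from coding and secure estimation [14], [9], [10]. Time variation also appears in moving target defence [11], where it must be secret; here it is public. Our lower bound adapts the elementary two-slice estimate for Kakeya sets, and the construction is a relative of the compression of curved Kakeya sets into surfaces [12], [13]. We have not found the dimension formula or the lower bounds in the published literature.

*Notation*: $\|\cdot\|$ is the Euclidean norm, and a prime denotes transposition. The $L_2$ and supremum norms on $[0,\infty)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $\partial=d/dt$. A signal without its node index is stacked over all nodes. A subscript $U$ selects the rows with indices in the set $U$. The constant $C$ may change from line to line.

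## 2. Misappropriation attacks on all observer states

The plant, measurements and messages are those of [1]:

$$\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+D_i(t)v_i,\qquad c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij}.\tag{1}$$

Here $x\in\mathbf R^n$, $x(0)=x_0$, $i=1,\dots,N$, and $j$ ranges over the neighbours $\mathbf N_i$ of node $i$. The coefficients are bounded and measurable, and the disturbances belong to $L_2$.

The *nominal network* is the usual attack-free observer $\dot{\bar x}_i=r_i(\bar x_i)$, $\bar x_i(0)=\xi_i$, where

$$r_i(\xi)=A\xi+L_i(y_i-C_i\xi)+\sum_{j\in\mathbf N_i}K_{ij}(c_{ij}-W_{ij}\xi)\tag{2}$$

and the messages carry $\bar x_j$. In stacked form, $\dot{\bar x}=\mathcal A(t)\bar x+\beta(t)$, where $\beta$ does not depend on the estimates. For given weights $X_i>0$, put

$$\mathcal D^2=\sum_i\Big((x_0-\xi_i)'X_i(x_0-\xi_i)+\|w\|_2^2+\|v_i\|_2^2+\sum_j\|v_{ij}\|_2^2\Big).$$

**Assumption 1.** The gains $L_i(t)$, $K_{ij}(t)$ are bounded, and $\mathcal A(t)$ is uniformly exponentially stable. For a given $P\ge0$, the errors $\bar e_i=x-\bar x_i$ satisfy $\int_0^\infty\bar e'P\bar e\,dt\le\gamma^2\mathcal D^2$.

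Any design method may supply these gains, for example [1, Lemma 3].

We seek a replacement of the general form

$$\dot z_i=g_i\big(t,z,y_i,(c_{ij})_j\big)+f_i,\qquad \hat x_i=h_i(t,z_i),\qquad z_i\in\mathbf R^{d_i}.\tag{3}$$

The vector $z_i$ contains all states of node $i$, and $f_i\in\mathbf R^{d_i}$ is the attack. Let $d=\sum_i d_i$ and $e_i=x-\hat x_i$.

The network is called *Lipschitz* if $g_i$ and $h_i$ are measurable in $t$, globally Lipschitz in the other arguments uniformly in $t$, and bounded when those arguments vanish. We let $g_i$ depend on all of $z$ so that the lower bounds cover additional communication, such as that between the detectors of [1]. In our constructions, $g_i$ involves only $z_i$, $y_i$ and $c_{ij}$.

Fix a real monic polynomial $p$ of degree $q\ge1$ and an integer $s\ge0$. An attack is *admissible* if

$$f_i=f_i^b+f_i^m+f_i^h,\tag{4}$$

with the following components.

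- The *bias* $f_i^b$ and its first $q-1$ derivatives are locally absolutely continuous, and $\nu_i=p(\partial)f_i^b\in L_2$.
- The *masking signal* $f_i^m$ belongs to $L_2$.
- The *hijacking input* $f_i^h$ is locally integrable and vanishes outside a fixed, unknown set of at most $s$ coordinates.

The size of the decomposition (4) is defined by

$$\|f\|_*^2=\|\mathbf f(0)\|^2+\|\nu\|_2^2+\|f^m\|_2^2,\qquad \mathbf f=(f^b,\partial f^b,\dots,\partial^{q-1}f^b)\in\mathbf R^{qd}.$$

Hijacking inputs do not contribute to it.

The signals of [1] are admissible with $p(\lambda)=\lambda$ and $s=0$. Indeed, [1, Lemma 1] with $G_i=I$ says that the solution of $\dot f_i^b=f_i-f_i^b$, $f_i^b(0)=0$, satisfies $f_i-f_i^b\in L_2$. Other choices of $p$ describe ramps and sinusoids. As in [1], the adversary adds signals to state equations, and does not alter the sensors, the links or the functions $g_i$, $h_i$.

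## 3. Problem formulation

A scenario is *noise-free* if $w$, $v_i$, $v_{ij}$, $\nu$ and $f^m$ vanish. Apart from the hijacking input, it is determined by the data

$$\theta=(x_0,\mathbf f(0))\in\mathbf R^{n+qd}.$$

We ask for the least $d$ for which a network (3) has the following properties.

(i) In every noise-free scenario, $e(t)\to0$ exponentially from every initial state.

(ii) From an initial state determined by the vectors $\xi_i$, for all disturbances and all admissible attacks,

$$\int_0^\infty e'Pe\,dt\le\hat\gamma^2\big(\mathcal D^2+\|f\|_*^2\big).\tag{5}$$

(iii) For every $\theta$ there is a *matched* initial state $Z(\theta)$, from which the noise-free error is identically zero under every hijacking input.

Property (iii) is the usual invariance property of an observer. In a design with an internal model, it amounts to starting the estimate at $x_0$ and the model at the true bias. The nodes need not know $Z(\theta)$.

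In [1] each node must also reproduce its attack input. Exact reproduction is incompatible with (iii) once all states are exposed. The pair $(x_0,f_i^b(0))$ ranges over $\mathbf R^{n+d_i}$, so it cannot be a Lipschitz function of $z_i(0)\in\mathbf R^{d_i}$. We will provide an alarm signal instead.

## 4. Design of resilient distributed observers

### 4.1. Analysis of a protected cell

We first realize the scalar filter $\dot\chi=-\chi+u$ with $q+1$ states, in such a way that biases in these states have no steady-state effect on the output.

Choose $\omega>0$ larger than the distance between any two roots of $p$. Let $\Omega$ be a real skew-symmetric matrix of order $q+1$ with eigenvalues

$$\lambda_k=\sqrt{-1}\,\omega(k-q/2),\qquad k=0,\dots,q.$$

They are simple, so there is a real vector $a$ with $(a',\Omega)$ observable. Put $a(t)'=a'e^{\Omega t}$, and let $T(t)$ be the matrix with rows

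$$T_k(t)=\frac{1}{(q-k)!}\,a'\,p^{(q-k)}(-I-\Omega)\,e^{\Omega t},\qquad k=0,\dots,q.\tag{6}$$

The polynomial $p^{(q-k)}$ has degree exactly $k$. Hence $T(0)$ is an invertible triangular matrix times the observability matrix of $(a',\Omega)$. It follows that $T(t)=T(0)e^{\Omega t}$ is invertible, and that it and its inverse are bounded. Note that $T_0(t)=a(t)'$.

Let $b_0,\dots,b_q$ be the standard basis of $\mathbf R^{q+1}$, and let $J$ be the upper triangular Jordan block with eigenvalue $-1$. For $\rho>0$, a *cell* is the system

$$\dot z=(T^{-1}JT-\Omega)z+\rho^{-1}T^{-1}b_0u+f,\qquad \sigma=\rho\,T(t)z.\tag{7}$$

Its stored state is $z$, and its output is $\sigma_0$. Since $\dot T=T\Omega$,

$$\dot\sigma=J\sigma+b_0u+\rho Tf.\tag{8}$$

**Lemma 1.** *Let $f=f^b+f^m$ act on a cell, with $p(\partial)f^b=\nu$, and let $\dot\chi=-\chi+u$. Then*

$$\sigma=b_0\chi+\rho\sigma^*+\delta,\qquad \dot\delta=J\delta+\rho\big(Tf^m+b_q\,a(t)'\nu\big).\tag{9}$$

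*Here $\sigma^*(t)$ is a linear function of $f^b(t),\dots,\partial^{q-1}f^b(t)$, with bounded coefficients independent of $\rho$. Its first two entries are $\sigma_0^*=0$ and $\sigma_1^*=-a(t)'f^b$.*

*Proof.* We have $e^{\Omega t}p(\partial)f^b=p(\partial-\Omega)(e^{\Omega t}f^b)$. Write $\partial-\Omega$ as the sum of the commuting operators $\partial+1$ and $-I-\Omega$. Taylor's formula for $p$ then gives

$$\sum_{k=0}^q(\partial+1)^{q-k}(T_kf^b)=a(t)'\nu.\tag{10}$$

Define $\sigma_0^*=0$ and $\sigma_{k+1}^*=(\partial+1)\sigma_k^*-T_kf^b$ for $k=0,\dots,q$. The entry $\sigma_k^*$ involves only derivatives of $f^b$ of order below $k$. By (10), $\sigma_{q+1}^*=-a(t)'\nu$. Therefore $\sigma^*=(\sigma_0^*,\dots,\sigma_q^*)'$ satisfies

$$\dot\sigma^*=J\sigma^*+Tf^b-b_q\,a(t)'\nu.$$

Subtract $\rho$ times this equation from (8), and use $Jb_0=-b_0$. This yields (9). $\square$

For example, let $p(\lambda)=\lambda$, $\rho=1$ and $a(t)=(\cos t,\sin t)'$. Then (8) reads

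$$\dot\sigma_0=-\sigma_0+u+\big(\sigma_1+a(t)'f\big),\qquad \dot\sigma_1=-\sigma_1-\big(a(t)+\dot a(t)\big)'f.\tag{11}$$

For constant $f$, the sum $\sigma_1+a(t)'f$ decays like $e^{-t}$. At each instant the cell holds only the component of the bias which currently affects its output. This is how it avoids storing a full internal model.

### 4.2. The design algorithm

Let $m=n+2s$. Let $G$ be the $m\times n$ Vandermonde matrix with entries $G_{kl}=k^{l-1}$ and rows $G_k$. Any $n$ of its rows are independent. Define the piecewise linear map $\mathcal M:\mathbf R^m\to\mathbf R^n$ by

$$\mathcal M_l(\zeta)=\min_{|S|=s}\ \max_{|U|=n,\ U\cap S=\emptyset}\ (G_U^{-1}\zeta_U)_l,$$

where $S,U\subset\{1,\dots,m\}$. For $s=0$ it is linear.

**Lemma 2.** *The map $\mathcal M$ is Lipschitz, and $\mathcal M(G\chi+\zeta)=\chi+\mathcal M(\zeta)$. If all but at most $s$ entries of $\zeta$ are bounded by $\varepsilon$ in absolute value, then $\|\mathcal M(\zeta)\|\le C\varepsilon$.*

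*Proof.* The first two claims follow from the definition. Let $S_0$ be a set of $s$ indices containing the exceptional ones. The choice $S=S_0$ gives $\mathcal M_l(\zeta)\le C\varepsilon$. For any $S$, some $U$ of size $n$ avoids $S\cup S_0$, which gives $\mathcal M_l(\zeta)\ge-C\varepsilon$. $\square$

Node $i$ is assembled as follows.

1. Take $m$ cells, initialized so that $\sigma_{ik}(0)=b_0G_k\xi_i$ for $k=1,\dots,m$.
2. Collect their outputs in $\zeta_i\in\mathbf R^m$ and set $\hat x_i=\mathcal M(\zeta_i)$. Send the messages (1).
3. Drive cell $k$ by $u_{ik}=G_k\big(\hat x_i+r_i(\hat x_i)\big)$.
4. Use $\varphi_{ik}=-\rho^{-1}\sigma_{ik,1}$ as the alarm of cell $k$.

This is a Lipschitz network with $(q+1)(n+2s)$ states per node. Call a cell *clean* if none of its states is hijacked. Clean cells may still be biased.

**Lemma 3.** *Under Assumption 1, the network has properties (i) and (iii), with $Z$ linear. For all disturbances and all admissible attacks,*

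$$\|\hat x-\bar x\|_2+\|\hat x-\bar x\|_\infty\le C\rho\|f\|_*,\tag{12}$$

*where $C$ does not depend on $\rho$. The alarm of an unattacked cell is identically zero. The alarm of a clean cell belongs to $L_2$ if and only if the attack on that cell does.*

*Proof.* Define $\chi_i$ by

$$\dot\chi_i=-\chi_i+\hat x_i+r_i(\hat x_i),\qquad \chi_i(0)=\xi_i.$$

Apply Lemma 1 to each clean cell, with $\chi=G_k\chi_i$. This gives $\zeta_{ik}=G_k\chi_i+\delta_{ik,0}$ and $\delta_{ik}(0)=-\rho\sigma_{ik}^*(0)$. Since $J$ is Hurwitz,

$$\|\delta_{ik}\|_2+\|\delta_{ik}\|_\infty\le C\rho\|f\|_*.$$

At most $s$ cells of a node are not clean. By Lemma 2, the vector $\epsilon_i=\hat x_i-\chi_i$ satisfies

$$\|\epsilon_i(t)\|\le C\max_{k\text{ clean}}\|\delta_{ik}(t)\|.\tag{13}$$

In stacked form, $\dot\chi=\epsilon+\mathcal A(\chi+\epsilon)+\beta$. Hence

$$\partial(\chi-\bar x)=\mathcal A(\chi-\bar x)+(I+\mathcal A)\epsilon,\qquad \chi(0)=\bar x(0).\tag{14}$$

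Uniform exponential stability of $\mathcal A$ now gives (12).

In a noise-free scenario, $\dot\delta_{ik}=J\delta_{ik}$ in every clean cell. A change of initial state changes only $\delta_{ik}(0)$. Thus (13) and (14) show that $\hat x-\bar x$ decays exponentially. So does $\bar e$, which proves (i).

For (iii), take $\xi_i=x_0$ and $\sigma_{ik}(0)=b_0G_kx_0+\rho\sigma_{ik}^*(0)$. This initial state is linear in $\theta$. It makes $\delta_{ik}\equiv0$ in the clean cells, and so $\hat x_i\equiv\bar x_i\equiv x$.

It remains to consider the alarm of a clean cell. By (9),

$$\varphi=a(t)'f^b-\rho^{-1}\delta_1,\qquad \delta\in L_2.$$

If the cell is unattacked, both terms vanish. If $f\in L_2$, then $f^b\in L_2$, and so $\varphi\in L_2$.

Conversely, suppose $\varphi\in L_2$. The signal $\psi=e^{\Omega t}f^b$ solves the time-invariant system $p(\partial-\Omega)\psi=e^{\Omega t}\nu$. Its input and its output $a'\psi$ are both in $L_2$.

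This system is observable. In an eigenbasis of $\Omega$, the $k$th coordinate of a free motion lies in $\ker p(\partial-\lambda_k)$ and enters $a'\psi$ with a nonzero coefficient. These kernels are linearly independent, because the choice of $\omega$ makes the corresponding root sets disjoint. By stabilizing output injection, an observable system with $L_2$ input and output has an $L_2$ state. Hence $f^b\in L_2$, and so $f\in L_2$. $\square$

The persistent part of the attack is rejected exactly for every $\rho$. Decreasing $\rho$ only trades a larger range of stored values for a smaller transient.

## 5. The least dimension of a resilient network

### 5.1. Recovering the bias from $q+1$ snapshots

Consider now an arbitrary Lipschitz network in a noise-free scenario. Substituting (1) into (3) gives

$$\dot z=g(t,z,x(t))+f^b+f^h,\qquad \hat x_i=h_i(t,z_i).$$

Let $L$ be a common Lipschitz constant of $g$ and the $h_i$.

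We work on a window $[t_*,t_*+1]$, with data $\theta=(x(t_*),\mathbf f(t_*))$. All constants below are independent of $t_*$. Let $\Phi$ be the transition matrix of $A$. Since $A$ is bounded, $\Phi(t,t_*)$ and its inverse are uniformly bounded on such windows.

**Lemma 4.** *There is $\tau\in(0,1/(q+1)]$ with the following property. Put $t_k=t_*+(k+1)\tau$. Any two solutions without hijacking, with the same plant trajectory, satisfy*

$$\|\mathbf f(t_*)-\tilde{\mathbf f}(t_*)\|\le C\sum_{k=0}^q\|z(t_k)-\tilde z(t_k)\|.\tag{15}$$

*Proof.* We first show that there is $c$ such that, for all small $\tau$, every solution of $p(\partial)\phi=0$ satisfies

$$\max_{[t_0,t_q]}\|\phi\|\le c\max_{0\le k<q}\Big\|\frac1\tau\int_{t_k}^{t_{k+1}}\phi\,dt\Big\|.\tag{16}$$

By taking inner products with unit vectors, it suffices to treat scalar $\phi$. The function $u\mapsto\phi(t_0+\tau u)$ solves a monic equation of order $q$, whose lower coefficients tend to zero with $\tau$.

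Consider the linear map from its initial derivatives to its averages over the $q$ unit intervals in $[0,q]$. At $\tau=0$ this map is invertible: a polynomial of degree below $q$ with $q$ zero averages has $q$ distinct roots, and so vanishes. By continuity, the inverse is uniformly bounded for small $\tau$. This proves (16).

Now put

$$\phi=f^b-\tilde f^b,\qquad \mu=\max_{[t_0,t_q]}\|\phi\|,\qquad \eta=\sum_k\|z(t_k)-\tilde z(t_k)\|.$$

Gronwall's inequality gives $\|z-\tilde z\|\le e^L(\eta+q\tau\mu)$ on $[t_0,t_q]$. Integrate the equation for $z-\tilde z$ over each $[t_k,t_{k+1}]$ and apply (16):

$$\mu\le c\big(\eta/\tau+Le^L(\eta+q\tau\mu)\big).$$

Fix $\tau$ so small that also $cLe^Lq\tau\le1/2$. Then $\mu\le C\eta$. Finally, $\mu$ is a norm of $\mathbf f(t_*)-\tilde{\mathbf f}(t_*)$, and this norm does not depend on $t_*$. $\square$

### 5.2. Counting dimensions

By Lemma 4, the $q+1$ snapshots together must carry $qd$ parameters. We show that a snapshot which produces the correct estimates has room for only $d-Nn$ of them, or $d-N(n+2s)$ under hijacking.

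For $R>0$ and $0\le\varepsilon\le1$, define $\Theta(t_*,R,\varepsilon)$ as follows. It consists of the data with $\|\theta\|\le R$ for which some solution without hijacking has $\|z(t_*)\|\le R$ and $\|e_i(t_k)\|\le\varepsilon$ for all $i,k$. This set is compact.

**Lemma 5.** *If $d<(q+1)Nn$, then*

$$\operatorname{vol}\Theta(t_*,R,\varepsilon)\le C_R\,\varepsilon^\kappa,\qquad \kappa=\frac1{(q+1)N+1}.$$

*Proof.* It suffices to treat $\varepsilon>0$. All snapshots in question lie in a ball whose radius $R'$ is independent of $t_*$ and $\varepsilon$. For $x\in\mathbf R^n$, let $V_{ik}(x)$ be the volume of

$$\big\{\zeta\in\mathbf R^{d_i}:\ \|\zeta\|\le R'+1,\ \ \|h_i(t_k,\zeta)-\Phi(t_k,t_*)x\|\le(L+1)\varepsilon\big\}.\tag{17}$$

Fubini's theorem gives $\int V_{ik}(x)\,dx\le C\varepsilon^n$. By Markov's inequality, outside a set of $x$ of volume at most $C\varepsilon^\kappa$, we have $V_{ik}(x)\le\varepsilon^{n-\kappa}$ for all $i,k$. The exceptional $x$ contribute at most $C\varepsilon^\kappa$ to $\operatorname{vol}\Theta$.

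Fix any other $x$. For each $\mathbf f$ with $(x,\mathbf f)\in\Theta$, choose a solution as in the definition of $\Theta$. For each $i,k$, take a maximal $\varepsilon$-separated subset of the resulting points $z_i(t_k)$. The open balls of radius $\varepsilon/2$ about its points are disjoint and lie in (17). The subset therefore has at most $C\varepsilon^{n-\kappa-d_i}$ points.

Label each $\mathbf f$ by choosing, for every $i,k$, a point of this subset within $\varepsilon$ of $z_i(t_k)$. The number of labels is at most

$$C\varepsilon^{(q+1)(Nn-N\kappa-d)}.$$

By (15), the vectors with a common label lie in a ball of radius $C\varepsilon$ in $\mathbf R^{qd}$. Hence the section of $\Theta$ at $x$ has volume at most

$$C\varepsilon^{(q+1)Nn-d-(q+1)N\kappa}\le C\varepsilon^{1-(q+1)N\kappa}=C\varepsilon^\kappa.$$

Integration over $\|x\|\le R$ completes the proof. $\square$

**Lemma 6.** *Let $\mathcal B\subset\mathbf R^{n+qd}$ be a closed ball of positive radius. Suppose there are times $t_*^l$, numbers $\varepsilon_l\to0$, and maps $Z_l:\mathcal B\to\mathbf R^d$ with a common Lipschitz constant, such that the following holds. For every $\theta\in\mathcal B$ and every hijacking input, the solution with $z(t_*^l)=Z_l(\theta)$ has $\|e\|\le\varepsilon_l$ on $[t_*^l,t_*^l+1]$. Then $d\ge(q+1)N(n+2s)$.*

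*Proof.* Let $\theta_0$ be the centre of $\mathcal B$. On window $l$, without hijacking, put

$$Y_{ik}^l(\theta)=z_i(t_k;\theta)-z_i(t_k;\theta_0).$$

By Gronwall's inequality these maps have a common Lipschitz constant. By the Arzelà–Ascoli theorem, along a subsequence they converge uniformly to Lipschitz maps $Y_{ik}$. Write $\theta=(x,\mathbf f)$. Inequality (15) passes to the limit:

$$\|\mathbf f-\tilde{\mathbf f}\|\le C\sum_{i,k}\|Y_{ik}(x,\mathbf f)-Y_{ik}(x,\tilde{\mathbf f})\|.\tag{18}$$

Let $\alpha\in\mathbf R^{d_i}$ have at most $s$ nonzero entries. The hijacking input $\alpha/\eta$, applied on $[t_k-\eta,t_k]$, changes $z_i(t_k)$ by $\alpha+O(\eta)$. Letting $\eta\to0$, we obtain

$$\|h_i(t_k,z_i(t_k;\theta)+\alpha)-\Phi(t_k,t_*^l)x\|\le\varepsilon_l.\tag{19}$$

Let $U$ be a set of coordinates of node $i$ which omits at most $2s$ of them. Split the omitted coordinates into two groups of size at most $s$. Given $\theta$ and $\tilde\theta$, modify one snapshot on the first group and the other on the second, so that they agree outside $U$. Apply (19) to both, use the Lipschitz property of $h_i$, and pass to the limit:

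$$\|x-\tilde x\|\le C\big\|\big(Y_{ik}(\theta)-Y_{ik}(\tilde\theta)\big)_U\big\|.\tag{20}$$

In particular, $U$ cannot be empty, so $d_i>2s$.

By Rademacher's theorem, all the $Y_{ik}$ are differentiable at some interior point of $\mathcal B$. Let $E_{ik}$ and $F_{ik}$ be their derivatives there with respect to $x$ and $\mathbf f$. By (18), the matrices $F_{ik}$ have no common nonzero null vector. Thus

$$\sum_{i,k}\operatorname{rank}F_{ik}\ge qd.$$

By (20), the equality $(E_{ik}u+F_{ik}v)_U=0$ forces $u=0$. Therefore

$$n+\operatorname{rank}(F_{ik})_U\le|U|.$$

Choose $U$ of size $d_i-2s$ so that it contains $\min(\operatorname{rank}F_{ik},|U|)$ independent rows of $F_{ik}$. Since $n\ge1$, this minimum cannot equal $|U|$. It follows that $\operatorname{rank}F_{ik}\le d_i-n-2s$. Summing over $i$ and $k$ gives

$$qd\le(q+1)\big(d-N(n+2s)\big),$$

which is the claim. $\square$

### 5.3. The main result

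**Theorem 1.** *Let $d_*=(q+1)N(n+2s)$.*

*(a) Suppose Assumption 1 holds. For every $\hat\gamma>\gamma$ there is a Lipschitz network with $(q+1)(n+2s)$ states per node which has properties (i)–(iii), with $Z$ linear. It uses only the messages (1). Without attacks, its estimates equal the nominal ones.*

*(b) Every Lipschitz network with property (iii) has $d\ge(q+1)Nn$. If $Z$ is Lipschitz on some ball, then $d\ge d_*$.*

*(c) Suppose $\sup_{t,t'\ge0}\|\Phi(t,t')\|<\infty$ and the roots of $p$ are simple and lie on the imaginary axis. Consider noise-free scenarios for any Lipschitz network with a fixed initial state; property (iii) is not assumed.*

- *If $d<(q+1)Nn$, then for almost every $\theta$, without hijacking, either $z$ is unbounded or $e\notin L_2$.*
- *Suppose that, without hijacking, $z(t)$ is Lipschitz in $\theta$ on bounded sets, uniformly in $t$. If $e(t)\to0$ uniformly over bounded sets of $\theta$ and all hijacking inputs, then $d\ge d_*$.*

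*Proof.* (a) By (12) and Assumption 1,

$$\|P^{1/2}e\|_2\le\gamma\mathcal D+C\rho\|f\|_*\le(\gamma^2+C^2\rho^2)^{1/2}\big(\mathcal D^2+\|f\|_*^2\big)^{1/2}.$$

This gives (5) for small $\rho$. The other claims follow from Lemma 3.

(b) Under (iii), the sets $\Theta(0,R,0)$, $R=1,2,\dots$, cover $\mathbf R^{n+qd}$. If $d<(q+1)Nn$, Lemma 5 makes them all null sets, which is impossible. The second claim is Lemma 6 with $t_*^l=0$, $Z_l=Z$ and $\varepsilon_l=0$.

(c) The data at time $t$ are $\Psi_t\theta$, where the matrices $\Psi_t$ and $\Psi_t^{-1}$ are uniformly bounded.

Suppose the first claim fails. Then for some $R$ the set

$$\mathcal G=\big\{\theta:\ \sup_t\|\Psi_t\theta\|\le R,\ \ \|z\|_\infty\le R,\ \ \|e\|_2\le R\big\}$$

has finite positive volume $v$. Moreover,

$$\int_0^\infty\!\!\int_{\mathcal G}\ \sum_{k=0}^q\|e(t_*+(k+1)\tau)\|^2\,d\theta\,dt_*\le(q+1)R^2v.$$

For every $\varepsilon\in(0,1]$, the inner integral is therefore at most $\varepsilon^2v/2$ for some $t_*$. By Markov's inequality, $\Psi_{t_*}$ maps a subset of $\mathcal G$ of volume at least $v/2$ into $\Theta(t_*,R,\varepsilon)$. Lemma 5 gives $v\le C\varepsilon^\kappa$, a contradiction as $\varepsilon\to0$.

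For the second claim, apply Lemma 6 on the unit ball, with $t_*^l=l$ and $Z_l(\theta)=z(l;\Psi_l^{-1}\theta)$. $\square$

The bounds in (c) are also attained under Assumption 1. In the network of Section 4 without hijacking, $\epsilon_i=\mathcal M(\delta_{i1,0},\dots,\delta_{im,0})$ by Lemma 2. Equations (9) and (14) then show that $z(t)$ is bounded and Lipschitz in $\theta$, uniformly in $t$. The estimate (13) makes convergence uniform in the hijacking input.

**Remark 1 (trusted states save no memory).** Let $s=0$. Suppose that the estimates $\hat x_i$ are themselves states and are biased in all components, while all other states $\mu$ are trusted. Fix $x_0$. Along a matched solution $\hat x_i\equiv x$, so the trajectory of $\mu$ on $[0,1]$ is a Lipschitz function of $\mu(0)$. The equation for $\hat x$ then expresses the bias as a Lipschitz function of $\mu(0)$. The biases form a space of dimension $qNn$, so $\dim\mu\ge qNn$. The total is again at least $(q+1)Nn$.

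**Remark 2 (a bias model is necessary).** By (b), a Lipschitz network with $d$ states violates (iii) for every $p$ of degree greater than $d/(Nn)-1$.

## 6. Resilient observers without a trusted clock

The cells use the time $t$. We now ask whether the clock can itself be made of attacked states. In this section $p(\lambda)=\lambda$ and $s=0$, as in [1].

**Theorem 2.** *(a) Let $g_i$ and $h_i$ be locally Lipschitz and independent of $t$. Let $x\equiv0$, with no disturbances. For every initial state and every $z^*$, some admissible attack makes $\hat x_i(t)=h_i(z_i^*)$ for all $i$ and all $t\ge1$. Thus some attack makes $e\notin L_2$, unless all $h_i$ vanish identically.*

*(b) Let the nominal network be time-invariant and satisfy Assumption 1. For every $M>0$ there is a time-invariant, locally Lipschitz network with $2n+6$ states per node, using only the messages (1), such that*

$$\|\hat x-\bar x\|_2\le C_M(1+\|\bar x\|_\infty)\|f\|_*\tag{21}$$

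*whenever $x$ is bounded, $\|f\|_*\le M$ and $\|f^b\|_\infty\le M$.*

*Proof.* (a) Put $z(t)=z(0)+\min(t,1)(z^*-z(0))$ and $f=\dot z-g(z,0)$. This attack is bounded, and constant for $t>1$, so it is admissible. It produces the trajectory $z$.

(b) *Cells with an inexact phase.* Let $a=(\cos\vartheta,\sin\vartheta)'$ and $a_\perp=(-\sin\vartheta,\cos\vartheta)'$. Take the cell of example (11), replace $t$ in (7) by a phase $\vartheta$ with $\dot\vartheta=1+\Delta$, and set $u=\sigma_0+r$. Equation (8) acquires the extra term $\Delta\,T(0)\Omega T(0)^{-1}\sigma$.

Put $\eta=\sigma_1+a'f^b$, and let $\mu(t)$ be the norm of the stacked vector $(\nu(t),f^m(t))$. Then

$$\dot\sigma_0=r+\eta+\pi_0,\qquad \dot\eta=-\eta+\pi_1,\tag{22}$$

where

$$|\pi_0|+|\pi_1|\le C\big(\mu+|\Delta|(|\sigma_0|+|\eta|+M)\big).$$

*The clock.* Each node has an oscillator state $o\in\mathbf R^2$. Its polar form $o=(R+\varrho)a$ defines $\varrho$ and the phase $\vartheta$ of all cells at that node. The constant $R$ is chosen below. Let

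$$\dot o=(R+\varrho)a_\perp-\varrho a-\hat f+f_o.$$

Here $f_o$ is the attack on the oscillator. The vector $\hat f\in\mathbf R^2$ consists of the outputs of two cells, driven by the entries of $r=\varrho a$. These six states start with $\varrho=\vartheta=0$ and both cells at zero. In the region $\|o\|<R/2$, which will not be reached, extend all functions in any locally Lipschitz way.

Put $\alpha=a'(f_o^b-\hat f)$ and $\alpha_\perp=a_\perp'(f_o^b-\hat f)$. Then

$$\dot\varrho=-\varrho+\alpha+a'f_o^m,\qquad \Delta=\frac{\alpha_\perp+a_\perp'f_o^m}{R+\varrho}.$$

Let $\eta\in\mathbf R^2$ collect the variables $\eta$ of the two cells. By (22), the vector $X=(\varrho,\alpha,\alpha_\perp,\eta')'$ satisfies

$$\dot X=\begin{bmatrix}-1&1&0&0\\-1&0&1&-a'\\0&-1&0&-a_\perp'\\0&0&0&-I\end{bmatrix}X+\pi,\qquad \|\pi\|\le C\big(\mu+|\Delta|(\|X\|+M)\big).$$

The leading $3\times3$ block has the Hurwitz characteristic polynomial $\lambda^3+\lambda^2+2\lambda+1$. Add a large multiple of $\|\eta\|^2$ to a quadratic Lyapunov function of this block. This gives a positive definite quadratic form $V$, independent of $\vartheta$, $R$ and $M$, with

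$$\dot V\le-2\|X\|^2+C\|X\|\|\pi\|.$$

Let $R\ge\max(4,M^2)$. As long as $\|X\|\le\sqrt R$, we have

$$R+\varrho\ge R/2,\qquad |\Delta|\le2(\|X\|+\mu)/R,\qquad \|\pi\|\le C\big(\mu+\|X\|/\sqrt R\big).$$

For large $R$ it follows that $\dot V\le-\|X\|^2+C\mu^2$. Since $\|X(0)\|\le C\|f\|_*$,

$$\|X(t)\|^2+\int_0^t\|X\|^2\,dt\le C_0\|f\|_*^2\le C_0M^2,$$

where $C_0$ does not depend on $R$. Choose also $R>C_0M^2$. Then $\|X\|$ never reaches $\sqrt R$, and these estimates hold for all $t$. In particular, $\|\Delta\|_2\le C\|f\|_*$.

*The observer.* Give node $i$ another $n$ cells, with outputs $\hat x_i$, driven by $r=r_i(\hat x_i)$. Start them with $\hat x_i=\xi_i$ and $\sigma_1=0$. Let $Y$ stack $\hat x-\bar x$ and the variables $\eta$ of these cells, and put $\bar\Delta=\sum_i|\Delta_i|$. The signal $\bar x$ is bounded because $x$ and $\bar e$ are. By (22),

$$\dot Y=\begin{bmatrix}\mathcal A&I\\0&-I\end{bmatrix}Y+\pi,\qquad \|\pi\|\le C\big(\mu+\bar\Delta(\|Y\|+\|\bar x\|_\infty+M)\big).$$

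The matrix is Hurwitz, so a quadratic Lyapunov function $W$ satisfies

$$\dot W\le-\|Y\|^2+C\bar\Delta^2W+C\mu^2+C\bar\Delta^2(\|\bar x\|_\infty+M)^2.$$

We have $\|Y(0)\|\le C\|f\|_*$ and $\|\bar\Delta\|_2\le C\|f\|_*\le CM$. Gronwall's inequality gives global existence and (21). $\square$

## 7. Conclusion

Rejecting biasing misappropriation attacks does not require a trusted detector. Any exponentially stable nominal network with bounded gains can be protected with $(q+1)(n+2s)$ states per node, at an arbitrarily small loss of $H_\infty$ performance. Within the classes specified in Theorem 1, neither nonlinearity, time variation nor extra communication lowers the total.

Two questions remain open. We do not know whether the bound for $s>0$ holds without Lipschitz dependence of the state on the data. We also do not know the least number of additional states needed to dispense with a trusted clock.
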